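# Conditional mean dimension reduction for tensor time series of growing dimension: rates, a consistency threshold and a minimax refinement

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Factor model; High dimension; Martingale difference divergence; Minimax rate; Tensor time series

## Abstract

The estimation of factor loading spaces by the cumulative tensor martingale difference divergence is studied. Convergence rates are derived for growing dimensions, for Frobenius-type distances and a mixing factor model of known fixed rank whose errors are independent of the factors and weakly dependent across entries. The rates depend on the lowest polynomial degree $s$ at which past factors predict present ones. Let $n$ be the sample size, $\omega$ the factor strength, and $r\times q$ the size of the matricized data. When $r=O(q)$ and the errors are Gaussian with a mode covariance that is misaligned with the loading space, the estimator is consistent if and only if $\omega^2\{1+n(\omega^2/(rq))^s\}/q\to\infty$. In the same factor model, one projection step turns consistent pilot estimators into an estimator with the minimax rate $\sqrt r/(\omega\sqrt n)$, for every finite $s$. For fixed dimensions, the known rates for the loading space and the null eigenvalues are shown to need only ergodicity and three moments.

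## 1. Introduction

Many time series record a matrix or a higher-order array at each date, and factor models are a standard way to reduce their dimension. One line of work estimates the loading spaces from autocovariances; see Lam and Yao (2012) for vectors, Wang et al. (2019) for matrices and Chen et al. (2022) for tensors. Han et al. (2024) added iterative projection and obtained minimax rates. These methods have no signal to work with when the factors are white noise, even if the factors are predictable.

A second line of work builds on the martingale difference divergence of Shao and Zhang (2014). Lee and Shao (2018) used it to reduce the dimension of a vector series, and Rolla and Giovannelli (2022) studied factor selection and forecasting in that model. Lee et al. (2025) treated tensor response regression. For tensor time series, Lee and Zhang (2024) introduced the cumulative tensor martingale difference divergence (CTMDD). Their Theorem 3.1 gives convergence rates for fixed dimensions, and their Remark 3.4 leaves open the rates for growing dimensions in terms of the signal strength.

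Results on testing suggest that the answer should differ from the autocovariance theory. In high dimension, sample distance correlation is strongly biased (Székely and Rizzo, 2013), and distance covariance measures linear dependence to first order (Zhu et al., 2020; Chakraborty and Zhang, 2021). Kernel two-sample tests detect differences in higher moments only when the sample size exceeds a power of the dimension (Yan and Zhang, 2023). We know of no corresponding theory for the loading spaces of a time series.

In this article, we extend the theorem of Lee and Zhang (2024) in four ways.

1. For fixed dimensions, we remove the mixing and finite-dependence assumptions behind the rates for the loading space and the null eigenvalues, halve the number of moments, and allow repeated eigenvalues. We also prove that the ratio estimator of the rank is consistent for non-atomic data with a nonsingular mode covariance.
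2. For Frobenius-type distances and a mixing factor model with independent factor and error processes, we give explicit rates for growing dimensions. They impose no relation between the dimensions and the sample size.
3. For Gaussian errors with a misaligned mode covariance, and a mode that is at most of the order of the product of the others, we find the necessary and sufficient condition for consistency.
4. We propose a projected estimator that attains the minimax rate whenever its pilots are consistent. This includes white noise factors that are predictable by polynomials.

Section 2 fixes notation and recalls the CTMDD. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2. Preparation

### 2.1. Notations

We observe $\mathcal X_1,\dots,\mathcal X_n\in\mathbb R^{r_1\times\cdots\times r_m}$. We fix a mode $k$ and put $p=\prod_jr_j$, $r=r_k$ and $q=p/r$. An italic capital denotes the mode-$k$ matricization of the corresponding tensor, so $X_t$ is $r\times q$. The Tucker product is $[\![\,\cdot\,;C_1,\dots,C_m]\!]$.

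For matrices and operators, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm, and $\sigma_j$ is the $j$-th largest singular value. For a random element, $|\xi|_a=(\mathbb E\|\xi\|_F^a)^{1/a}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$. We write $\xi_n\asymp_pa_n$ if $\xi_n/a_n$ and its reciprocal are both $O_p(1)$.

### 2.2. Cumulative tensor martingale difference divergence

The model of Lee and Zhang (2024) is
$$\mathbb E(\mathcal X_t\mid\mathcal X_{t-1},\mathcal X_{t-2},\dots)=[\![\mathcal Z_t;C_1,\dots,C_m]\!],\tag{1}$$
where $C_j\in\mathbb R^{r_j\times d_j}$ has orthonormal columns and $1\le d_j<r_j$. Put $d=d_k$, $C=C_k$, $P=CC^\top$ and $Q=I-P$.

Let $K$ be a continuous distance of strong negative type (Lyons, 2013), let $h_0$ be a fixed number of lags, and put $\mu=\mathbb EX_t$ and $n_h=n-h$. The mode-$k$ CTMDD matrix and its sample version are
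$$M=-\sum_{h=1}^{h_0}\mathbb E\{(X_t-\mu)(X_t'-\mu)^\top K(\mathcal X_{t-h},\mathcal X_{t-h}')\},$$
$$\widehat M=-\sum_{h=1}^{h_0}\frac1{n_h^2}\sum_{t,t'=h+1}^n(X_t-\bar X)(X_{t'}-\bar X)^\top K(\mathcal X_{t-h},\mathcal X_{t'-h}).$$
Here $\mathcal X'$ is an independent copy of the process, and a bar averages over the range of summation. Let $(\lambda_j,\gamma_j)$ and $(\widehat\lambda_j,\widehat\gamma_j)$ be the eigenpairs of $M$ and $\widehat M$ in decreasing order. The estimator is $\widehat C=(\widehat\gamma_1,\dots,\widehat\gamma_d)$, with projection $\widehat P$ and error $\mathcal D(C,\widehat C)=\|P-\widehat P\|_F$.

Theorem 3.1 of Lee and Zhang (2024) assumes fixed dimensions and $\lambda_1>\dots>\lambda_d>0$. Under $\beta$-mixing and $6+3\delta$ moments, it gives the rate $n^{-1/2}$ for the leading eigenpairs and for $\mathcal D(C,\widehat C)$. For finitely dependent series with six moments, it gives $\widehat\lambda_j=O_p(n^{-1})$ for $j>d$.

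## 3. Conditional mean dimension reduction

### 3.1. Fixed dimensions

**Condition 3.1.** The series is strictly stationary and ergodic, it satisfies (1), and $\lambda_d>0$. Moreover, $\mathbb E\{\|X_t\|_F^2+K(\mathcal X_t,0)^2\}<\infty$, and $\mathbb E\{\|QX_t\|_F^2K(\mathcal X_{t-h},0)\}<\infty$ for $h\le h_0$.

**Condition 3.2.** For some $\delta>0$, both $\|X_t\|_F$ and $K(\mathcal X_t,0)$ have $3+3\delta/2$ moments, and the strong mixing coefficients satisfy $\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$.

By Hölder's inequality, three moments of $\|X_t\|_F$ and $K(\mathcal X_t,0)$ suffice in Condition 3.1. Either set of assumptions in Lee and Zhang (2024) implies both conditions.

**Theorem 3.1.** *Let the dimensions be fixed and assume Condition 3.1.*

1. *We have $\mathcal D(C,\widehat C)=O_p(n^{-1/2})$, and $\widehat\lambda_j=O_p(n^{-1})$ for $j>d$.*
2. *If Condition 3.2 also holds, then $\widehat\lambda_j-\lambda_j=O_p(n^{-1/2})$ for $j\le d$. If in addition $\lambda_j$ is simple, then $\|\widehat\gamma_j-\gamma_j\|=O_p(n^{-1/2})$ for a suitable choice of sign.*
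3. *If the law of $\mathcal X_t$ has no atoms and $\mathbb E(X_t-\mu)(X_t-\mu)^\top$ is nonsingular, then $\widehat\lambda_j\asymp_pn^{-1}$ for $j>d$. Consequently, for any $d\le R<r$, the estimator $\arg\min_{j\le R}\widehat\lambda_{j+1}/\widehat\lambda_j$ equals $d$ with probability tending to one.*

Lee and Zhang (2024) showed that this ratio estimator does not underestimate $d$. Part 3 rules out overestimation as well.

### 3.2. A factor model with growing dimensions

We now let $n,p\to\infty$, with $m$, $h_0$ and $d_1,\dots,d_m$ fixed and known. Consider
$$\mathcal X_t=\mathcal S_t+\mathcal E_t,\qquad\mathcal S_t=\omega[\![\mathcal Y_t;C_1,\dots,C_m]\!],\qquad1\le\omega^2\le p.\tag{2}$$
Put $\rho=\omega^2/p$. The factors are strong if $\rho\asymp1$ and weak if $\rho\to0$.

The distance is $K(\mathcal X,\mathcal X')=\|G\operatorname{vec}(\mathcal X-\mathcal X')\|$, where $G$ is a deterministic $p\times p$ matrix with singular values $\asymp1$. This covers the Frobenius distance $K_1$ of Lee and Zhang (2024). Up to scale, it also covers their population Mahalanobis distance $K_3$ when the mode covariances have bounded condition numbers.

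**Definition 3.1.** The mode-$k$ *order* of a centered factor process is the smallest integer $s\ge1$ with the following property. For every nonzero $a\in\mathbb R^d$, there are a lag $h\le h_0$ and a polynomial $\pi$ of degree at most $s$ such that $\mathbb E\{a^\top Y_t\,\pi(\mathcal Y_{t-h})\}\ne0$.

Order one is the full-rank autocovariance condition. The next two conditions are imposed for one fixed $\theta>4$.

**Condition 3.3.** The processes $\{\mathcal Y_t\}$ and $\{\mathcal E_t\}$ are independent and strictly stationary, and their joint $\beta$-mixing coefficients satisfy $\sum_jj\beta(j)^{1-4/\theta}\lesssim1$. The law of $\{\mathcal Y_t\}$ does not depend on $n$. It has mean zero, finite order $s$, and $\max(2\theta,s+1)$ moments.

**Condition 3.4.** Let $\varepsilon_t=\operatorname{vec}(\mathcal E_t)$, and let $\mathcal I_t$ be generated by all the factors and by the errors up to time $t$. Then $\mathbb E(\varepsilon_t\mid\mathcal I_{t-1})=0$ and $\mathbb E(|a^\top\varepsilon_t|^{2\theta}\mid\mathcal I_{t-1})\lesssim\|a\|^{2\theta}$ for all $a$. Moreover,
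$$\mathbb E\|\varepsilon_t\|^2\gtrsim p,\qquad\big|\|G\varepsilon_t\|^2-\mathbb E\|G\varepsilon_t\|^2\big|_{2\theta}\lesssim\sqrt p,\qquad\mathbb E\|E_t\|^{2\theta}\lesssim(r+q)^\theta.$$

Under these conditions, (2) is a case of (1). Condition 3.4 allows non-Gaussian and conditionally heteroskedastic errors. It holds in particular under the next condition, which we use only to prove sharpness.

**Condition 3.5.** The $\varepsilon_t$ are i.i.d. centered Gaussian vectors whose covariance has eigenvalues $\asymp1$.

**Proposition 3.1.** *Under Conditions 3.3 and 3.4, $M$ has range $\operatorname{span}(C)$ and $\lambda_d\gtrsim\omega^2\sqrt p\,\rho^s$. If Condition 3.5 also holds, then $\lambda_d\asymp\omega^2\sqrt p\,\rho^s$.*

### 3.3. Rates and the consistency threshold

Define
$$n_*=1+n\rho^s,\qquad b_n=\frac{r+q}{\omega^2n_*},\qquad e_n=\frac1{\sqrt{qn_*}}+\frac{\sqrt r}{\omega\sqrt n\,n_*}.$$

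**Theorem 3.2.** *Under Conditions 3.3 and 3.4,*

1. *$\max_{j\le r}\big(\widehat\lambda_j^{1/2}-\lambda_j^{1/2}\big)^2=O_p\{\sqrt p\,(\omega^2+r+q)/n\}$;*
2. *$\widehat\lambda_{d+1}=O_p\{\sqrt p\,(r+q+\omega^2/\sqrt q)/n\}$;*
3. *$\mathcal D(C,\widehat C)=O_p(b_n+e_n)$.*

The nonzero eigenvalues of $M$ need not be distinct or of the same order. The next theorem shows that $b_n$ cannot be improved. Let $\Omega=\mathbb E(E_tE_t^\top)$.

**Theorem 3.3.** *Assume Conditions 3.3 and 3.5, $r\lesssim q$, and the misalignment condition $\sigma_d(Q\Omega C)\gtrsim q$.*

1. *If $e_n=o(b_n)$, then $\mathcal D(C,\widehat C)\asymp_p\min(1,b_n)$.*
2. *$\mathcal D(C,\widehat C)\to0$ in probability if and only if*
$$\frac{\omega^2}q\left\{1+n\left(\frac{\omega^2}p\right)^s\right\}\to\infty.\tag{3}$$

**Remark 3.1.** The two terms in (3) have different origins. After the distances are double centered, the terms with $t=t'$ add to $\widehat M$ a weighted sample covariance with a coefficient of order $\sqrt p/n$. In the least predictable direction, this dominates the serial signal when $n\rho^s\to0$. The estimator then has the kind of bias that principal components have under heteroskedastic noise (Zhang et al., 2022).

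**Remark 3.2.** For strong factors and $r\lesssim q$, Theorem 3.2 gives the rate $(qn)^{-1/2}+(rn)^{-1}$ for every finite order. This improves with the dimensions, as the simulations of Lee and Zhang (2024) suggest. The restriction $r^2/n\to0$ proposed in their Remark 3.4 is therefore not necessary. The next example shows that it is not sufficient either, unless the signal strength is controlled.

**Example 3.1.** For $s\ge2$, let $L_s$ be the Legendre polynomial of degree $s$. Let $Y_t$ be the Markov chain on $[-1,1]$ with uniform marginal and transition density $f(y\mid x)=\{1+yL_s(x)/2\}/2$. Then $\mathbb E(Y_t\mid Y_{t-1})=L_s(Y_{t-1})/6$. By orthogonality, the two-step density is uniform, and $Y_t$ is a 1-dependent white noise of order $s$.

Take $m=2$, an even $r_1=r_2=r$, and $C_1=C_2=r^{-1/2}(1,\dots,1)^\top$. Let the errors be independent $N(0,v_iv_j)$ variables, where half of the $v_i$ equal 1 and the others equal 2. Then $\|Q\Omega C\|=3r/4$, so Theorem 3.3 applies.

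If $\omega=1$, the estimator is consistent exactly when $n/r^{2s+1}\to\infty$. If $\omega^2=r$ and $n\asymp r^{s+1/2}$, then $b_n\asymp r^{-1/2}$ and $e_n\asymp r^{-3/4}$, so the error has exact order $n^{-1/(2s+1)}$.

### 3.4. Projected estimation

The factor $\rho^s$ arises because distances are computed from all $p$ entries. We borrow the idea of projecting onto pilot loading spaces from Han et al. (2024), and apply it inside the distance.

Let $\check C_1,\dots,\check C_m$ be pilot estimators with orthonormal columns, computed from the first $n_0=\lfloor n/2\rfloor$ observations. For $t>n_0$, let $T_t$ be the mode-$k$ matricization of $\mathcal X_t$ after multiplication by $\check C_j^\top$ in every mode $j\ne k$. Put $V_t=\check C_k^\top T_t$, and define the $r\times d$ matrix
$$\widehat L=-\sum_{h=1}^{h_0}\frac1{(n-n_0-h)^2}\sum_{t,t'=n_0+h+1}^n(T_t-\bar T)(V_{t'}-\bar V)^\top\|V_{t-h}-V_{t'-h}\|_F.$$
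The projected estimator $\widetilde C$ consists of the $d$ left singular vectors of $\widehat L$.

**Theorem 3.4.** *Assume Conditions 3.3 and 3.4.*

1. *If $\mathcal D(C_j,\check C_j)\to0$ in probability for every $j$, then*
$$\mathcal D(C,\widetilde C)=O_p\left(\frac{\sqrt r}{\omega\sqrt n}\right).$$
2. *Let the errors be i.i.d. $N(0,I_p)$. For every factor law in Condition 3.3, there is $c>0$ such that every estimator $C^\dagger$ satisfies*
$$\sup_C\mathbb P\left[\mathcal D(C,C^\dagger)\ge c\min\left\{1,\frac{\sqrt r}{\omega\sqrt n}\right\}\right]\ge\frac18.$$

By Theorem 3.2, the CTMDD estimators are valid pilots if its conditions hold and $b_n+e_n\to0$ in every mode. In the last case of Example 3.1, one projection thus improves the error from $n^{-1/(2s+1)}$ to $n^{-1/2}$. All autocovariances at nonzero lags vanish there, so the theory of Han et al. (2024) does not apply.

## 4. Conclusion

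In model (2), the accuracy of the CTMDD estimator depends on the polynomial order of the factor dynamics. After one projection onto consistent pilots, the rate is minimax and free of that order.

Several questions remain. The threshold (3) belongs to this estimator, and we do not claim that it is a limit for all estimators. We have not shown that $e_n$ is sharp for weak factors with $s\ge2$. The results for growing dimensions do not cover unknown ranks, errors with diverging covariance eigenvalues, or the distance $K_2$ of Lee and Zhang (2024).

## Appendix A. Proofs

### A.1. A Hilbert space representation

Since $K$ has negative type, there is a map $\phi$ into a separable Hilbert space $\mathcal H$ with $\phi(0)=0$ and $K(x,y)=\|\phi(x)-\phi(y)\|^2/2$; see Lyons (2013). Put
$$u(x)=\phi(x)-\mathbb E\phi(\mathcal X_t),\qquad u_t=u(\mathcal X_t),\qquad\kappa=\mathbb E\|u_t\|^2=\mathbb EK(\mathcal X_t,\mathcal X_t').$$
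Then
$$\langle u(x),u(y)\rangle=-K(x,y)+\mathbb EK(x,\mathcal X_t)+\mathbb EK(y,\mathcal X_t)-\kappa.\tag{4}$$

For an $r\times q$ matrix $X$ and $u\in\mathcal H$, let $X\otimes u:\mathcal H^q\to\mathbb R^r$ send $w$ to $X(\langle u,w_i\rangle)_{i\le q}$. We have $(X\otimes u)(X'\otimes u')^*=XX'^\top\langle u,u'\rangle$. Define
$$A_h=\mathbb E\{(X_t-\mu)\otimes u_{t-h}\},\qquad\widehat A_h=\frac1{n_h}\sum_{t>h}(X_t-\bar X)\otimes u_{t-h},$$
and the block rows $A=(A_1,\dots,A_{h_0})$ and $\widehat A=(\widehat A_1,\dots,\widehat A_{h_0})$. Centering removes the last three terms of (4), so
$$M=AA^*,\qquad\widehat M=\widehat A\widehat A^*.$$
Let $\Pi_A$ be the projection onto the range of $A^*$.

We use the covariance inequality of Dehling and Philipp (1982). If $\xi,\eta$ are centered Hilbert-valued variables whose $\sigma$-fields have strong mixing coefficient $\alpha$, then
$$|\mathbb E\langle\xi,\eta\rangle|\le15\alpha^{1-2/a}|\xi|_a|\eta|_a,\qquad a>2.\tag{5}$$

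### A.2. Proof of Theorem 3.1

*Part 1.* By (1), $\xi_t=QX_t$ is a martingale difference sequence. So is $(\xi_t\otimes u_{t-h})_{h\le h_0}$, and it is square integrable because $\|u_t\|^2\lesssim1+K(\mathcal X_t,0)$. Hence $QA=0$. Also $\bar\xi=O_p(n^{-1/2})$, and the ergodic theorem gives $\bar u\to0$ and $\widehat A\to A$ almost surely. Orthogonality of martingale differences now yields
$$Q\widehat A_h=\frac1{n_h}\sum_t\xi_t\otimes u_{t-h}+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{6}$$
The min–max principle gives $\widehat\lambda_{d+1}\le\|Q\widehat A\|^2$. Since $\widehat\lambda_d\widehat P\preceq\widehat M$,
$$\mathcal D^2(C,\widehat C)=2\operatorname{tr}(Q\widehat P)\le2\|Q\widehat A\|_F^2/\widehat\lambda_d.$$
As $\widehat\lambda_d\to\lambda_d>0$, Part 1 follows.

*Part 2.* By Hölder's inequality, $(X_t-\mu)\otimes u_{t-h}$ has $2+\delta$ moments. Thus (5) gives $\widehat A-A=O_p(n^{-1/2})$, and so $\widehat M-M=O_p(n^{-1/2})$. The inequalities of Weyl and Davis–Kahan give the claims.

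*Part 3.* The central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961) applies to every finite-dimensional projection of the sum in (6). By orthogonality, the remaining coordinates have uniformly small second moment. Hence $\sqrt nQ\widehat A$ converges weakly to a centered Gaussian operator $\Gamma$ with the covariance of $(\xi_t\otimes u_{t-h})_h$.

Let $\gamma$ be a unit vector in the range of $Q$. We claim that the covariance of $\Gamma^*\gamma$ has infinite rank. Otherwise, $u_{t-1}$ would lie in a fixed finite-dimensional space almost surely on $\{\xi_t^\top\gamma\ne0\}$. This event has positive probability, so $\mathcal X_{t-1}$ takes infinitely many values on it. However, strong negative type makes the images under $\phi$ of distinct points affinely independent. This proves the claim.

The covariance of $(I-\Pi_A)\Gamma^*\gamma$ therefore has infinite rank too. By compactness, its $(r+1)$-th eigenvalue is bounded below uniformly in $\gamma$. Thus
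$$\sup_\gamma\mathbb P\{\|(I-\Pi_A)\Gamma^*\gamma\|\le\epsilon\}\lesssim\epsilon^{r+1}.$$
Cover the unit sphere of the range of $Q$ by an $\epsilon$-net of size $O(\epsilon^{-r})$. If $\|\Gamma\|\le L$ and $(I-\Pi_A)\Gamma^*$ vanishes somewhere on the sphere, then its value at some net point has norm at most $L\epsilon$. This has probability $O(L^{r+1}\epsilon)$. Letting $\epsilon\to0$ and then $L\to\infty$ shows that $(I-\Pi_A)\Gamma^*$ is almost surely injective on the range of $Q$.

It follows that $(A+\Gamma)^*a=0$ forces $Qa=0$, and then $a=0$. So $\sigma_r(A+\Gamma)>0$ almost surely. Finally,
$$(n\widehat\lambda_r)^{1/2}\ge\sigma_r\{(P+\sqrt nQ)\widehat A\},$$
and the right side converges weakly to $\sigma_r(A+\Gamma)$. With Part 1, this gives $\widehat\lambda_j\asymp_pn^{-1}$ for $j>d$. The eigenvalue ratio tends to zero at $j=d$, and it is bounded away from zero in probability at every other $j$. ∎

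### A.3. Proof of Proposition 3.1

Let $U$ be the Kronecker product of $C_m,\dots,C_1$, and let $W$ be the same product without $C_k$. With $y_t=\operatorname{vec}(\mathcal Y_t)$, we have $\operatorname{vec}(\mathcal S_t)=\omega Uy_t$ and $S_t=\omega CY_tW^\top$. The martingale property gives $A_h=\mathbb E(S_t\otimes u_{t-h})$, so the range of $M$ lies in $\operatorname{span}(C)$.

For $z\sim N(0,I_p)$,
$$\|x\|=\sqrt{2/\pi}\int_0^\infty\{1-\mathbb E\cos(vz^\top x)\}v^{-2}\,dv.$$
Fix a unit $a\in\mathbb R^d$. Put $g_h(w)=\mathbb E\{a^\top Y_t\exp(iw^\top y_{t-h})\}$ and $\zeta=(GU)^\top z$, and let $\chi$ be the characteristic function of $G\varepsilon_t$. Fubini's theorem and independence give
$$a^\top C^\top MCa=\sqrt{2/\pi}\,\omega^2\sum_h\int_0^\infty\mathbb E\{\|g_h(v\omega\zeta)\|^2|\chi(vz)|^2\}\frac{dv}{v^2}.\tag{7}$$
Write $z=z_1+z_2$, where $z_1$ is the projection onto the range of $GU$. Then $\|z_1\|\asymp\|\zeta\|$, and $\zeta$ is independent of $z_2$.

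*Lower bound.* Uniformly in $a$ and $\|w\|\le1$, Taylor's theorem gives
$$g_h(\eta w)=\sum_{j=1}^s\eta^jg_{hj}(w)+o(\eta^s),$$
where $g_{hj}$ is a homogeneous polynomial of degree $j$. By Definition 3.1, no unit $a$ makes all the $g_{hj}$ vanish. Compactness and the equivalence of norms on polynomials of degree at most $s$ give $\eta_0>0$ such that, uniformly in $a$,
$$\sum_h\int_{\|w\|\le1}\|g_h(\eta w)\|^2dw\gtrsim\eta^{2s},\qquad0<\eta\le\eta_0.$$

Restrict (7) to $\|\zeta\|\le1$, $\|z_2\|^2\le2p$ and $c\le v\sqrt p\le2c$, for a small constant $c$. The error covariance is bounded, so $1-|\chi(vz)|^2\lesssim v^2\|z\|^2$. Hence $|\chi(vz)|^2\ge1/2$ and $v\omega\le\eta_0$ on this set. The density of $\zeta$ is bounded below on the unit ball, and $\mathbb P(\|z_2\|^2\le2p)\ge1/2$. Thus (7) is $\gtrsim\omega^2\sqrt p\rho^s$.

For later use, note that this argument does not need $p\to\infty$. Of the errors, it needs only independence from the factors, the martingale property and a bounded covariance.

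*Upper bound.* Since $s$ is minimal, some unit $a$ has $g_{hj}=0$ for all $h$ and all $j<s$. For this $a$, we have $\|g_h(w)\|\lesssim\|w\|^s$. Under Condition 3.5, $|\chi(vz)|^2\le\exp(-c'v^2\|z\|^2)$. Integrating over $v$ bounds (7) by a multiple of
$$\omega^{2+2s}\mathbb E(\|z_1\|^{2s}\|z\|^{1-2s})=\omega^{2+2s}\frac{\mathbb E\|z\|\,\mathbb E\|z_1\|^{2s}}{\mathbb E\|z\|^{2s}}\lesssim\omega^2\sqrt p\rho^s.$$
The equality uses the independence of $\|z\|$ and $z/\|z\|$. ∎

### A.4. Four lemmas

The first lemma is a one-sided perturbation bound in the spirit of Cai and Zhang (2018).

**Lemma A.1.** *Suppose $\widehat A=B+\Xi$, where $B$ has range $\operatorname{span}(C)$. Let $\sigma=\sigma_d(B)$, and let $\Pi$ project onto the range of $B^*$. Then*
$$\|\widehat P-P\|\le2\|\Xi\Pi\|/\sigma+4\|\Xi\|^2/\sigma^2.$$

*Proof.* We may assume $\|\Xi\|\le\sigma/2$. Then $B_1=B+\Xi\Pi$ has rank $d$ and $\sigma_d(B_1)\ge\sigma/2$. The projection $P_1$ onto its range satisfies $\|P_1-P\|=\|QP_1\|\le2\|\Xi\Pi\|/\sigma$. Also $\widehat M=B_1B_1^*+\Xi(I-\Pi)\Xi^*$, so $\widehat\lambda_d\ge\sigma^2/4$ and
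$$\|\widehat P-P_1\|=\|(I-P_1)\widehat P\|\le\|(I-P_1)\widehat M\|/\widehat\lambda_d\le4\|\Xi\|^2/\sigma^2.\qquad∎$$

The other lemmas assume Conditions 3.3 and 3.4. Fix $h\le h_0$ and put $O_t=(\mathcal Y_t,\mathcal E_t,\mathcal Y_{t-h},\mathcal E_{t-h})$. The next argument goes back to Yoshihara (1976). We include it to show that the constants do not depend on the dimension.

**Lemma A.2.** *(i) For Hilbert-valued $f$, the average of $f(O_t)$ over $h<t\le n$ differs from its mean by $O_p(|f(O_t)|_{\theta/2}/\sqrt n)$.*

*(ii) Let $\psi$ be a matrix-valued kernel that has mean zero in each argument. Suppose $|\psi|_{\theta/2}\le L$ at every pair $(O_t,O_{t'})$ with $t\ne t'$, and at a pair of independent copies. Then $|\sum_{t\ne t'}\psi(O_t,O_{t'})|_2\lesssim nL$.*

*Proof.* Part (i) follows from (5). For (ii), expand the squared norm. In each term, sort the four times as $t_1\le\dots\le t_4$ and let $j=\max(t_2-t_1,t_4-t_3)$. There are $O\{n^2(j+1)\}$ terms with a given $j$, and each has expectation at most $L^2$ in absolute value.

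Suppose $j>h$. The coupling lemma of Berbee (1979) replaces the isolated extreme observation by a copy that is independent of the other three and differs from it with probability at most $\beta(j-h)$. After this replacement, the term has mean zero. By Hölder's inequality, the original expectation is at most $2L^2\beta(j-h)^{1-4/\theta}$ in absolute value. Summing over $j$ completes the proof. ∎

Put $\tau=\omega^2/\sqrt p$ and $\nu=1+\tau$. Note that $\nu\lesssim\omega\le\sqrt p$.

**Lemma A.3.** *We have $\kappa\asymp\sqrt p$ and $\big|\|u_t\|^2-\kappa\big|_\theta\lesssim\nu$. For $t\ne t'$, we have $|\langle u_t,u_{t'}\rangle|_\theta\lesssim\nu$, and the same holds for independent copies. For $w\in\mathcal H$, we have $|\langle u_t,w\rangle|_\theta\lesssim\sqrt\tau\|w\|$.*

*Proof.* Evaluate $K$ at two distinct times or at two independent copies. Then $K=\|f+e\|$, where $f$ and $e$ are the corresponding differences of $G\operatorname{vec}(\mathcal S_t)$ and $G\varepsilon_t$. Let $\ell_f^2\lesssim\omega^2$ and $\ell_e^2\asymp p$ be their second moments for independent copies, and put $\ell^2=\ell_f^2+\ell_e^2\asymp p$.

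Conditioning on the earlier error bounds the cross product in $\|e\|^2$, so $\big|\|e\|^2-\ell_e^2\big|_{2\theta}\lesssim\sqrt p$. Also $|f|_{2\theta}\lesssim\omega$ and $|f^\top e|_\theta\lesssim\omega$. The inequalities $|K-\ell|\le|K^2-\ell^2|/\ell$ and $|K-\ell|\le\big|\|e\|-\ell_e\big|+\|f\|+\ell_f$ then give
$$|K-\ell|_\theta\lesssim\nu,\qquad|K-\ell|_{2\theta}\lesssim\omega.$$
For independent copies, $\mathbb EK^2\asymp p$ and $\mathbb EK^4\lesssim p^2$, so $\kappa\asymp\sqrt p$ by Hölder's inequality. The next two assertions follow from (4) and Jensen's inequality.

For the last assertion, use the identity
$$K=\ell+\frac{K^2-\ell^2}{2\ell}-R,\qquad R=\frac{(K-\ell)^2}{2\ell},$$
in which $|R|_\theta\lesssim\tau$. With $x=G\operatorname{vec}(\mathcal X_t)$, formula (4) gives $\langle u_t,u_t'\rangle=x^\top x'/\ell+\widetilde R$ for independent copies, where $|\widetilde R|_\theta\lesssim\tau$. Let $g$ be a function of $\mathcal X_t$ with $|g|_{\theta/(\theta-1)}\le1$. Since $|a^\top x|_\theta\lesssim\omega\|a\|$,
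$$\|\mathbb E(gu_t)\|^2=\|\mathbb E(gx)\|^2/\ell+\mathbb E(gg'\widetilde R)\lesssim\tau.$$
The assertion follows by duality. ∎

For a matrix-valued function $f_t$ of $(\mathcal Y_t,\mathcal E_t)$, define
$$N_h(f)=\frac1{n_h}\sum_{t>h}\{f_t\otimes u_{t-h}-\mathbb E(f_t\otimes u_{t-h})\}.$$

**Lemma A.4.** *In Frobenius norm,*
$$N_h(f)N_h(g)^*=\frac1{n_h^2}\sum_tf_tg_t^\top\|u_{t-h}\|^2+O_p(L\nu/n),$$
*where $L=\omega^2$, $\omega\sqrt r$ and $r\sqrt q$ for $(f,g)=(S,S)$, $(E,S)$ and $(E,E)$, respectively.*

*Proof.* In each case, $|f_tg_{t'}^\top|_\theta\lesssim L$ for $t\ne t'$ and for independent copies. For $(E,S)$, this follows from $|E_tW|_{2\theta}\lesssim\sqrt r$. For $(E,E)$, conditioning on the earlier error bounds each of the $r^2$ entries by $O(\sqrt q)$ in $L^\theta$.

By Lemma A.3, the kernel $f_tg_{t'}^\top\langle u_{t-h},u_{t'-h}\rangle$ has $L^{\theta/2}$ norm $O(L\nu)$ at these pairs. The same holds for its integrals over one or both arguments. Let $\psi$ be its double-centered version, so that $N_h(f)N_h(g)^*=n_h^{-2}\sum_{t,t'}\psi(O_t,O_{t'})$. Lemma A.2(ii) bounds the terms with $t\ne t'$. On the diagonal, $\psi$ differs from the uncentered kernel only by these integrals. ∎

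### A.5. Proof of Theorem 3.2

Write $\widehat A=B+\Xi$ and $B=A+\Delta$, with blocks
$$\Delta_h=N_h(S)-\bar S\otimes\bar u,\qquad\Xi_h=N_h(E)-\bar E\otimes\bar u.$$
The range of $B$ lies in $\operatorname{span}(C)$. Put $\sigma=\sigma_d(B)$ and $\Lambda=\omega^2\sqrt p\,n_*/n$, so that $\Lambda b_n=(r+q)\sqrt p/n$.

*Step 1: norms.* Lemmas A.2(i) and A.3 give $\|\bar u\|^2=O_p(\sqrt p/n)$ and
$$\begin{aligned}\|N_h(S)\|_F^2&=O_p(\omega^2\sqrt p/n),&\|\bar S\otimes\bar u\|_F^2&=O_p(\omega^2\sqrt p/n^2),\\\|N_h(EWW^\top)\|_F^2&=O_p(r\sqrt p/n),&\|\bar EWW^\top\otimes\bar u\|_F^2&=O_p(r\sqrt p/n^2).\end{aligned}\tag{8}$$
In particular, $\|\Delta\|^2=O_p(\Lambda/n_*)$.

In Lemma A.4 for $(E,E)$, the diagonal sum has spectral norm $O_p(\Lambda b_n)$ by the triangle inequality and Condition 3.4. The same bound holds for $\|\bar E\otimes\bar u\|^2=\|\bar E\|^2\|\bar u\|^2$. The remainder has order
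$$\frac{r\sqrt q\,\nu}n=\frac{\sqrt{rp}}n+\frac\Lambda{\sqrt q\,n_*}.\tag{9}$$
Hence
$$\|\Xi\|^2=O_p\left\{\Lambda\left(b_n+\frac1{\sqrt q\,n_*}\right)\right\}.\tag{10}$$
Parts 1 and 2 follow from $|\widehat\lambda_j^{1/2}-\lambda_j^{1/2}|\le\|\Delta\|+\|\Xi\|$ and $\widehat\lambda_{d+1}\le\|\Xi\|^2$.

*Step 2: the range of $A^*$.* This space has dimension $d$. Since $S_t=\omega CY_tW^\top$, each block of a unit vector in it has the form $Ww$. Here $w=(w_l)$ has $\prod_{j\ne k}d_j$ components in $\mathcal H$ and norm at most one. Now
$$(E_t\otimes u_{t-h})Ww=E_tW(\langle u_{t-h},w_l\rangle)_l,$$
which has $L^{\theta/2}$ norm $O(\sqrt{r\tau})$ by Lemma A.3. With $S_t$ in place of $E_t$, the bound is $O(\omega\sqrt\tau)$. Also $\langle\bar u,w_l\rangle=O_p(\sqrt{\tau/n})$. Applying Lemma A.2(i) to an orthonormal basis gives
$$\|\Xi\Pi_A\|^2=O_p(r\tau/n),\qquad\|\Delta\Pi_A\|^2=O_p(\omega^2\tau/n).\tag{11}$$

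*Step 3: we show that $\Lambda/\sigma^2=O_p(1)$.* By passing to subsequences, we may assume that $n_*\to\infty$ or that $n_*$ is bounded. In the first case, Proposition 3.1 gives $\sigma_d(A)^2\gtrsim\Lambda$, while $\|\Delta\|^2=o_p(\Lambda)$. This proves the claim in that case.

In the second case, $\rho\to0$, so $\nu=o(\sqrt p)$. We have
$$BB^*\succeq B(I-\Pi_A)B^*=\Delta\Delta^*-\Delta\Pi_A\Delta^*.$$
By (8), (11) and Lemmas A.2–A.4, the right side equals
$$\frac{h_0\kappa\omega^2}nC\{\mathbb E(Y_tY_t^\top)+o_p(1)\}C^\top.$$
Since the order is finite, $\mathbb E(Y_tY_t^\top)$ is positive definite. As $\kappa\asymp\sqrt p$, the claim follows. In particular, $B$ has rank $d$ with probability tending to one.

*Step 4: the cross term.* Since $\mathbb E(E_tS_t^\top)=0$, Lemmas A.2–A.4 give
$$N_h(E)N_h(S)^*=\frac\kappa{n_h^2}\sum_tE_tS_t^\top+O_p\left(\frac{\omega\sqrt r\,\nu}n\right)=O_p\left\{\omega\sqrt r\left(\frac{\sqrt p}{n^{3/2}}+\frac\nu n\right)\right\}.$$
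In $\Xi_h\Delta_h^*$ we may replace $E_t$ by $E_tWW^\top$. By (8), the terms involving sample means are then $O_p(\omega\sqrt{rp}\,n^{-3/2})$. Using $\nu\lesssim\omega$, we obtain
$$\frac{\|\Xi\Delta^*\|}\Lambda=O_p\left(\frac{\sqrt r}{\omega\sqrt n\,n_*}+\frac1{\sqrt q\,n_*}\right)=O_p(e_n).$$

*Step 5: conclusion.* Let $H$ be the square root of the Moore–Penrose inverse of $BB^*$. Then $\|\Xi\Pi\|=\|\Xi B^*H\|$ and $\|A^*H\|\le1+\|\Delta\|/\sigma=O_p(1)$. Since $r\tau/(n\Lambda)=1/(qn_*)$, Steps 2–4 give
$$\|\Xi\Pi\|\le\|\Xi\Pi_A\|\|A^*H\|+\|\Xi\Delta^*\|/\sigma=O_p(\sqrt\Lambda\,e_n).\tag{12}$$
Insert (10) and (12) in Lemma A.1, and use $\mathcal D(C,\widehat C)\le\sqrt{2d}\,\|\widehat P-P\|$. ∎

### A.6. Proof of Theorem 3.3

Note that $q\to\infty$, because $r\lesssim q$ and $p\to\infty$.

*Part 1.* Theorem 3.2 gives the upper bound. The assumption $e_n=o(b_n)$ implies $\omega^2=o(q^{3/2})$, and therefore
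$$e_n^2/b_n\lesssim\omega^2/q^2+1/n\to0.\tag{13}$$
By (10), $\|\Xi\|^2=O_p(\Lambda b_n)$. By the upper bound in Proposition 3.1, $\sigma\le\sigma_d(A)+\|\Delta\|=O_p(\sqrt\Lambda)$.

We first identify the bias. Under Condition 3.5, $\bar E$ has the law of $E_t/\sqrt{n_h}$, so $\|\bar E\otimes\bar u\|^2=o_p(\Lambda b_n)$. The remainder (9) is $o(\Lambda b_n)$. The variable $E_tE_t^\top C\|u_{t-h}\|^2$ has mean $\kappa\Omega C$ and $L^{\theta/2}$ norm $O(q\sqrt p)$. Lemmas A.2(i) and A.4 thus give
$$\Xi\Xi^*C=(h_0\kappa/n)\Omega C+o_p(\Lambda b_n).\tag{14}$$

Let the unit vector $v\in\operatorname{span}(C)$ minimize $v^\top\widehat Mv$, and call the minimum $\eta$. Then
$$P\widehat Mv=\eta v,\qquad\sqrt\eta\le\sigma+\|\Xi\|,\qquad\|B^*v\|\le\sigma+2\|\Xi\|.$$
Consider
$$y=Q\widehat Mv=Q\Xi\Xi^*v+Q\Xi\Pi B^*v.$$
By (12) and (13), the last term is $O_p\{\Lambda e_n(1+\sqrt{b_n})\}=o_p(\Lambda b_n)$. By (14) and misalignment, $\|y\|\gtrsim\Lambda b_n$ with probability tending to one.

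Since $\widehat P$ commutes with $\widehat M$, we also have $y=Q\widehat P\widehat Mv+Q\widehat M(I-\widehat P)v$. Therefore
$$\|y\|\le\|\widehat P-P\|(\eta+\|y\|+\widehat\lambda_{d+1}).$$
As $\eta+\widehat\lambda_{d+1}=O_p\{\Lambda(1+b_n)\}$, we get $\|\widehat P-P\|^{-1}=O_p(1+1/b_n)$. This proves Part 1.

*Part 2.* Condition (3) is equivalent to $b_n\to0$. It implies consistency, because $e_n\le q^{-1/2}+b_n^{1/2}$. If it fails, then $\omega^2n_*\lesssim q$ along a subsequence. On this subsequence, $b_n\gtrsim1$ and
$$\frac{e_n}{b_n}\le\frac{\omega^2\sqrt{n_*}}{q^{3/2}}+\frac{\omega\sqrt r}{q\sqrt n}\lesssim q^{-1/2}+n^{-1/2}\to0.$$
By Part 1, the error is bounded away from zero in probability there. ∎

### A.7. Proof of Theorem 3.4

*Part 1.* The column space of $\widehat L$ is unchanged if we divide $T_t$ and $V_t$ by $\omega$, or multiply the pilots on the right by orthogonal matrices. We do both, so that $\|\check C_j-C_j\|\to0$ in probability. Let $\check U$ and $\check W$ be the pilot versions of $U$ and $W$. They are $\mathcal I_{n_0}$-measurable.

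Let $\phi_0$ be the embedding of Section A.1 for the Frobenius distance on the core space. Let $\widetilde A$ be the block row of the averages of $(T_t-\bar T)\otimes\phi_0(V_{t-h})$, and put $\widetilde B=\check C_k^\top\widetilde A$. Then $\widehat L=\widetilde A\widetilde B^*$, and $\widetilde B\widetilde B^*$ is the sample CTMDD matrix of $\{V_t\}$.

For $t>n_0$, $QT_t=QE_t\check W/\omega$ is a martingale difference with conditional second moment $O(r/\omega^2)$. Moreover, $\mathbb E\|\phi_0(V_t)\|^2=2\mathbb E\|V_t\|_F\lesssim1$. Orthogonality, applied to $QT_t\otimes\phi_0(V_{t-h})$ and to $QT_t$, gives
$$\|Q\widetilde A\|_F=O_p\{\sqrt r/(\omega\sqrt n)\}.\tag{15}$$

Next, put $V_t^\circ=Y_t+C^\top E_tW/\omega$, and let $\|\cdot\|_n$ be the root mean square over $t>n_0$. The entries of $V_t-V_t^\circ$ are those of $(\check U-U)^\top(Uy_t+\varepsilon_t/\omega)$. The factor part is bounded by $\|\check U-U\|\|y_t\|$. Given $\mathcal I_{n_0}$, the error part has second moment $O(\|\check U-U\|_F^2)$. Hence $\|V-V^\circ\|_n=o_p(1)$.

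By the Cauchy–Schwarz inequality, the sample CTMDD matrices of $V$ and $V^\circ$ differ by at most a multiple of
$$(\|V\|_n+\|V^\circ\|_n)^2\|V-V^\circ\|_n=o_p(1).$$
By (5) and Section A.1, the sample matrix of $V^\circ$ differs from its population version by $o_p(1)$. The lower bound of Section A.3 applies to $V^\circ$, with identity loadings, unit strength and the fixed dimension $\prod_jd_j$. Hence $\sigma_d(\widetilde B)\gtrsim1$ with probability tending to one.

On this event, $J=\widehat L(\widetilde B\widetilde B^*)^{-1}$ has the column space of $\widehat L$. Since $\check C_k^\top J=I$, we have $\sigma_d(J)\ge1$. Therefore
$$\mathcal D(C,\widetilde C)\le\sqrt2\|QJ\|_F\le\sqrt2\|Q\widetilde A\|_F/\sigma_d(\widetilde B),$$
and (15) completes the proof.

*Part 2.* Put $l=r-d\asymp r$ and $\delta^2=c_1\min\{1,l/(n\omega^2)\}$, where $c_1\le1/2$. For $\iota\in\{-1,1\}^l$, let $C^\iota$ have first column
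$$\big(\sqrt{1-\delta^2},\,0_{d-1}^\top,\,\delta\iota^\top/\sqrt l\big)^\top,$$
and let its other columns be the coordinate vectors $2,\dots,d$. Keep the other modes fixed. If $\iota$ and $\iota'$ are at Hamming distance $j$, then $\mathcal D^2(C^\iota,C^{\iota'})\ge4\delta^2j/l$.

Revealing the factors can only increase the Kullback–Leibler divergence. For neighboring sign vectors, it is therefore at most $2n\omega^2\delta^2\mathbb E\|Y_t\|_F^2/l$. For small $c_1$, Pinsker's inequality then bounds the total variation distance by $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\iota$ has expected Hamming error at least $l/4$ at some $\iota$. That error is at most $l$, so it is at least $l/8$ with probability at least $1/8$.

Apply this to the sign vector whose loading space is nearest to that of $C^\dagger$. On the same event, the triangle inequality gives $\mathcal D(C^\iota,C^\dagger)\ge\delta/\sqrt8$. ∎
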